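# Sharp Stability Thresholds for Prior Global Search on Finite Graphs. How Little Uncertainty Lets Greedy Search Win?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ananev and Khlyupin compared shortest-path search with stochastic greedy search on graphs whose unit edge weights receive independent, identically distributed nonnegative perturbations, redrawn at every step. From a tree approximation they concluded that, at diameter $D=2H$, greedy search cannot win unless the perturbations reach size $He^{H+1}$. We determine the true order of this critical size for simple connected graphs, comparing mean route weights between uniformly random endpoints. It is $D^{5/6}(\ln D)^{1/6}$, which is smaller than the diameter itself. The lower bound covers every such graph and every bounded perturbation law, and an explicit layered graph attains it. The order becomes $(D^2/\ln D)^{3/5}$ for planar graphs and $(D^2/\ln D)^{k/(2k-2)}$ for regular graphs of fixed degree $k\ge3$. Under a fixed bound $c\ge2$ on the mean degree it is $D^{\alpha(c)}$, where $\alpha$ is an explicit staircase that falls below one exactly when $c>7$.

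## I. Introduction

Picture a courier who has a street map but no traffic report. The courier can follow the shortest route and accept the jams along it, or take the clearest street at each junction until the destination turns up. The second plan wastes many steps, but it avoids almost every jam. How severe must the jams be before it pays off in some city of a given diameter?

When all weights are known, Dijkstra's algorithm finds the best route [1]. Weights revealed during the trip lead to shortest paths with recourse [2] and to the Canadian traveller problem [3]. The response of shortest paths to frozen disorder was studied by Noh and Rieger [4].

The courier's choice is the model of Ananev and Khlyupin [5], which is the closest earlier work. Each edge has weight $1+u$ with probability $p$ and weight $1$ otherwise. Approximating a graph of connectivity $c$ and diameter $D=2H$ by a tree, they estimated the ratio of greedy to global route weight as $2c^H(1+up^c)/(1+up)$. They inferred that global search wins for all $p$ and $c$ when $u<He^{H+1}$. Most of their simulations agreed, but one on a brain vessel graph did not.

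This paper finds the best guarantee of that form. For simple connected graphs of diameter at least $D$, with route weights averaged over uniform endpoints, the least $u$ at which greedy search can win has the following order.

| Graphs | Critical uncertainty |
|---|---|
| all | $D^{5/6}(\ln D)^{1/6}$ |
| mean degree at most $c$, for fixed $c\ge2$ | $D^{\alpha(c)}$, see Theorem 2 |
| $k$-regular, for fixed $k\ge3$ | $(D^2/\ln D)^{k/(2k-2)}$ |
| planar | $(D^2/\ln D)^{3/5}$ |

Each entry has a lower bound and a matching construction. Behind them is an extremal result on random walks. The least mean first passage time between uniform vertices has order $D^{5/3}$ among all these graphs, and order $D^2/\ln D$ in the last two classes.

We use the classical electrical theory of random walks [6–8]. Related extremal bounds are known in terms of the number of vertices [9], and for trees of given order and diameter [10]. Virág [11] bounded the hitting time of a single target by distance and volume, and the geometric tapering used in Section III C is an idea from that setting. We have not found the orders above in earlier work.

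## II. Search Models and Their Critical Uncertainty

Let $G$ be a finite, simple, connected graph with $N\ge2$ vertices, $M$ edges, degrees $d_v$, mean degree $\bar c=2M/N$ and diameter $D$. An edge has weight $1+\xi_e$. The variables $\xi_e$ are independent, are redrawn at each step, and have a common law on $[0,u]$ with tail $F(x)=\mathbb P(\xi>x)$. The two-point law of [5] has $F=p$ on $[0,u)$.

Write $L_{st}$ for distance and $R_{st}$ for effective resistance with unit resistors. Their averages over independent uniform vertices $s,t$ are $\bar L$ and $\bar R$.

The notation $A\lesssim B$ means $A\le CB$ for all large $D$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$. Constants may depend on a fixed degree parameter $c$ or $k$, but not on the graph.

We use four standard facts [8, Ch. 9]:

- Effective resistance is a metric and is at most the distance.
- Adding edges cannot increase it.
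- $R_{st}$ is the least energy of a unit flow from $s$ to $t$ (Thomson's principle).
- If disjoint edge sets $\Pi_i$ each separate $s$ from $t$, then $R_{st}\ge\sum_i1/|\Pi_i|$ (the Nash-Williams inequality).

### A. D-searcher

The D-searcher follows a shortest path for the prior weights. Its expected route weight is
$$\mathbb W^D_{st}=L_{st}\Big(1+\int_0^uF(x)\,dx\Big).\tag1$$

### B. G-searcher

The G-searcher crosses a lightest incident edge, breaking ties uniformly, until it reaches $t$. By symmetry its trajectory is a simple random walk. Given the past, a step from $v$ has expected weight $1+\int_0^uF^{d_v}dx$.

Let $m_{st}$ be the mean first passage time. The commute identity states that $m_{st}+m_{ts}=2MR_{st}$ [6]. During a round trip $s\to t\to s$, the expected number of departures from $v$ is $(m_{st}+m_{ts})d_v/2M$ [7, Ch. 2]. Hence
$$\mathbb W^G_{st}+\mathbb W^G_{ts}=R_{st}\sum_vd_v\Big(1+\int_0^uF^{d_v}dx\Big).\tag2$$
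Define
$$\tau=\frac1{N^2}\sum_{s,t}m_{st}=M\bar R,\qquad T=\frac\tau{\bar L}\ge1,\qquad \phi(p)=\sum_v\frac{d_v}{2M}\,p^{d_v}.\tag3$$
Averaging (1) and (2) gives the exact ratio of mean route weights:
$$z=\frac{\sum_{s,t}\mathbb W^G_{st}}{\sum_{s,t}\mathbb W^D_{st}}=T\,\frac{1+\int_0^u\phi(F(x))\,dx}{1+\int_0^uF(x)\,dx}.\tag4$$
The G-searcher *wins* if $z<1$. Other ways of comparing the searchers are discussed in Section IV B.

### C. Mean first passage time at a given diameter

We first recall two known bounds. The nonzero Laplacian eigenvalues $\lambda_i$ sum to $2M$, so
$$\bar R=\frac2N\sum_i\lambda_i^{-1}\ge\frac{(N-1)^2}{NM}.$$
The Nash-Williams and Cauchy–Schwarz inequalities give $R_{st}\ge L_{st}^2/M$, so $\tau\ge\bar L^2$. Therefore
$$\tau\ge N/4,\qquad T\ge\sqrt\tau.\tag5$$

Now divide $G$ into $D+1$ layers by distance from a vertex of eccentricity $D$, and put $\ell=\lceil D/2\rceil$. Either the first $\ell$ layers or the last $\ell$ layers contain at most $N/2$ vertices. Number the layers $A_1,A_2,\dots$ from that end.

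Put $a_i=|A_i|$ and $S_i=a_1+\dots+a_i$, and let $e_i$ be the number of edges between $A_i$ and $A_{i+1}$. For $i\le\ell$, these edges separate a random pair with probability at least $2S_i(N-S_i)/N^2\ge S_i/N$. The Nash-Williams inequality gives
$$\tau\ge\frac{\bar c}2\sum_{i=1}^{\ell}\frac{S_i}{e_i}.\tag6$$

Widening a cut lowers its own term in (6). In a simple graph, however, $e_i\le a_ia_{i+1}$, so a wide cut needs many vertices, and they raise the later terms. The following lemma, proved in Supplement S1, measures this effect.

**Lemma 1.** *Let $I\subseteq\{1,\dots,\ell\}$ have at least $\ell/2$ elements.*

*(a) We have $\tau^2\gtrsim\bar c^{\,2}D^5\big/\sum_{i\in I}e_i$.*

*(b) If $e_i\le K(a_i+a_{i+1})$ for all $i\in I$, then $\tau\gtrsim D^2/\ln D$, with a constant depending on $K$.*

Apply (a) to all indices, using $\sum e_i\le\bar cN/2$ and then (5). We obtain
$$\tau^2N\gtrsim\bar cD^5,\qquad \tau\gtrsim\bar c^{\,1/3}D^{5/3},\qquad T\gtrsim\bar c^{\,1/6}D^{5/6}.\tag7$$

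### D. When the G-searcher wins

Let $u_c(G)$ be the infimum of those $u$ for which some law on $[0,u]$ makes the G-searcher win. By (4), winning is equivalent to
$$\int_0^u\big[F(x)-T\phi(F(x))\big]\,dx>T-1.$$
A constant $F$ maximizes the left side. Thus a two-point law is optimal, and
$$u_c(G)=\frac{T-1}{\max_{0\le p\le1}\,[\,p-T\phi(p)\,]},\tag8$$
with $u_c(G)=\infty$ when the denominator is zero.

For lower bounds we may assume $u_c(G)<\infty$. Since $T\to\infty$ by (7), the maximizing $p$ satisfies
$$T\phi(p)<p,\qquad u_c(G)\gtrsim T/p.\tag9$$
Suppose that $\bar c\le c$ for a fixed $c\ge2$, and let $k=\lfloor c\rfloor$. At least a fraction $1-c/(k+1)$ of the vertices have degree at most $k$, so $\phi(p)\gtrsim p^k$. Then (9) yields
$$p^{-(k-1)}\gtrsim T,\qquad u_c(G)\gtrsim T^{k/(k-1)}.\tag{10}$$

For upper bounds, (8) shows that for every $p\in(0,1]$,
$$T\phi(p)\le p/2\quad\Longrightarrow\quad u_c(G)\le2T/p.\tag{11}$$
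If all degrees are at least $k\ge2$, the choice $p=(2T)^{-1/(k-1)}$ gives
$$u_c(G)\le(2T)^{k/(k-1)}.\tag{12}$$

### E. Critical behavior

For a class of simple connected graphs, let $U(D)$ be the infimum of $u_c(G)$ over its members of diameter at least $D$. This is the best possible stability guarantee for the class.

**Theorem 1.** *For the class of all simple connected graphs,*
$$U(D)\asymp D^{5/6}(\ln D)^{1/6}.$$
*The upper bound is attained with $p=1/2$ on a graph of diameter exactly $D$.*

**Theorem 2.** *Fix a real number $c\ge2$. For the class with mean degree at most $c$, we have $U(D)\asymp D^{\alpha(c)}$, where, for integers $k$,*
$$\alpha(c)=\begin{cases}\dfrac{5k}{6(k-1)},&k<c<k+1,\\[2mm] \dfrac{5k}{6k-7},&c=k,\quad 2\le k\le7,\\[2mm] \dfrac{5(k-1)}{6(k-2)},&c=k\ge8.\end{cases}$$

**Theorem 3.** *For planar graphs, $U(D)\asymp(D^2/\ln D)^{3/5}$. For $k$-regular graphs with fixed $k\ge3$, $U(D)\asymp(D^2/\ln D)^{k/(2k-2)}$.*

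We prove the lower bounds here and the upper bounds in Section III. All the stated functions increase for large $D$, so it suffices to consider a graph of diameter exactly $D$.

*Lower bound in Theorem 1.* If $\bar c\ge\ln D$, then (7) and (9) give the result. Suppose $\bar c<\ln D$. Jensen's inequality gives
$$\phi(p)\ge\frac1{\bar cN}\sum_vp^{d_v}\ge\frac{p^{\bar c}}{\bar c}.$$
By (9) and (7), $p^{\bar c}<\bar c/T\le D^{-1/2}$ for large $D$. Hence $1/p\ge\exp(\ln D/2\bar c)\ge\ln D/2\bar c$, and
$$u_c(G)\gtrsim D^{5/6}\,\bar c^{\,-5/6}\ln D\ge D^{5/6}(\ln D)^{1/6}.\qquad\square$$

*Lower bounds in Theorem 3.* A $k$-regular graph has $e_i\le ka_i$. In a planar graph the edges between two layers form a bipartite planar graph, so $e_i\le2(a_i+a_{i+1})$. In both cases Lemma 1(b) and (5) give $T\gtrsim D/\sqrt{\ln D}$. Apply (10), with $c=k$ for regular graphs and $c=6$ for planar graphs. $\square$

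*Lower bound in Theorem 2.* For noninteger $c$, combine (7) and (10).

For $c=2$ the graph has at most one cycle, so $R_{st}\ge L_{st}/2$. Then $T\ge M/2\ge D/2$, and (10) gives $u_c(G)\gtrsim D^2$.

Let $c=k\ge3$ be an integer, and let $\varepsilon$ be the fraction of vertices of degree below $k$. Put $b_i=\sum_{v\in A_i}(d_v-k)_+$. Since $\bar c\le k$,
$$\sum_ib_i\le\sum_v(k-d_v)_+\le k\varepsilon N.$$
Also $e_i\le ka_i+b_i$.

If $e_i\le2ka_i$ for at least half of the indices $i\le\ell$, then Lemma 1(b), (5) and (10) give $u_c(G)\gtrsim(D/\sqrt{\ln D})^{k/(k-1)}$. This suffices because $k/(k-1)>\alpha(k)$.

Otherwise $e_i\le2b_i$ for at least half of the indices. Lemma 1(a) gives $\varepsilon N\tau^2\gtrsim D^5$, so $\varepsilon T^6\gtrsim D^5$ by (5). Moreover $\phi(p)\ge\varepsilon p^{k-1}/k$. With $P=1/p$, (9) therefore gives $\varepsilon T\lesssim P^{k-2}$, and so
$$T^5P^{k-2}\gtrsim D^5.$$
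For $k\le7$, we combine this with $P^{k-1}\gtrsim T$ from (10):
$$(TP)^{6k-7}=\big(T^5P^{k-2}\big)^k\big(P^{k-1}/T\big)^{7-k}\gtrsim D^{5k}.$$
For $k\ge8$, we combine it with (7):
$$(TP)^{k-2}=\big(T^5P^{k-2}\big)\,T^{k-7}\gtrsim D^{5(k-1)/6}.$$
In both cases $u_c(G)\gtrsim TP\gtrsim D^{\alpha(k)}$. $\square$

## III. Results

This section constructs graphs that attain the lower bounds. Apart from the cycle, each has a *body*, in which a typical passage time is of the order of the squared typical distance, and a longer *tail*, which supplies the diameter.

A *layered graph* consists of independent sets of sizes $a_0,\dots,a_D$, with all edges between consecutive sets and no others.

A graph $B'$ is a *refinement* of a connected graph $B$ if its vertices are partitioned into connected pieces, one for each vertex of $B$, and two pieces are adjacent exactly when the corresponding vertices are.

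The following routine estimates are proved in Supplement S2.

**Lemma 2.**

*(a) Suppose every layer of a layered graph has size at least $\kappa$. For $s,t$ in layers $i\le j$,*
$$R_{st}\le\frac2\kappa+\sum_{l=i}^{j-1}\frac1{a_la_{l+1}}.$$

*(b) Let $h\ge a\ge2$. All resistances in the $h\times a$ grid are $O(h/a+\ln a)$. All resistances in the $h\times a\times a$ grid are $O(1+h/a^2)$.*

*(c) Suppose the degrees of $B$ and the piece sizes of a refinement $B'$ are bounded by a constant. For $s',t'$ in the pieces of $s,t$, we have $L_{s't'}\ge L_{st}$ and $R_{s't'}=O(1+R_{st})$.*

If $B$ has degrees between 3 and 7, it has a $k$-regular refinement $B^{(k)}$ for every fixed $k\ge3$. First replace each vertex $v$ by a cycle of length $d_v$, each of whose vertices takes one of the edges at $v$. Then take the Cartesian product of this cubic graph with the complete graph $K_{k-2}$.

### A. Layered graphs

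Choose positive integers $\kappa\le w\le b$ such that
$$10\le b<D/2,\qquad Dw\lesssim b^2,\qquad Dw^2\lesssim\kappa b^2.\tag{13}$$
Let $\Lambda(\kappa,b,w)$ be the layered graph with sizes
$$\underbrace{b,\kappa,b,\kappa,\dots,\kappa,b}_{\text{body: }2b+1\text{ layers}},\ \underbrace{w,w,\dots,w}_{\text{tail: }D-2b\text{ layers}}.$$
Its diameter is $D$ and all its degrees are at least $\kappa$. By (13), $b^2\le N\lesssim b^2$ and $M\asymp\kappa b^2$.

Let $\chi_{st}$ indicate that $s$ or $t$ lies in the tail. Lemma 2(a) gives
$$R_{st}\le\frac4\kappa+\chi_{st}\frac{L_{st}}{w^2},\qquad \mathbb P(\chi_{st}=1)\le\frac{2Dw}{b^2}.\tag{14}$$
Consequently $\tau\lesssim b^2+\kappa D^2/w$.

A ball of radius $b/5$ meets at most $2b/5+1\le b/2$ layers, so it contains at most half of the vertices. Thus $\bar L\ge b/10$.

Now choose
$$\kappa=\lceil\log_2D\rceil,\qquad b=\lceil\kappa^{1/6}D^{5/6}\rceil,\qquad w=\lceil\kappa^{2/3}D^{1/3}\rceil.$$
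These values satisfy (13) for large $D$, and $\kappa D^2/w\asymp b^2$. Hence $\tau\lesssim b^2$ and $T\lesssim b=o(D)$. Since $\phi(1/2)\le2^{-\kappa}\le1/D$, (11) applies with $p=1/2$:
$$u_c\le4T\lesssim D^{5/6}(\ln D)^{1/6}.$$
This completes the proof of Theorem 1. $\square$

Taking $\kappa=1$ in the same formulas for $b$ and $w$ gives $\tau\lesssim D^{5/3}$. Together with (7), this shows that the least value of $\tau$ at diameter $D$ has order $D^{5/3}$.

### B. Graphs of bounded mean degree

For $c=2$, the cycle of length $2D$ has $T\le M=2D$, so (12) gives $u_c\le16D^2$.

For $c>2$, put $k=\lfloor c\rfloor$. Given $\varepsilon\in[D^{-1/2},1/4]$, set
$$w=\lceil(\varepsilon D)^{1/3}\rceil,\qquad r=\lceil(D^2/w)^{1/4}\rceil,$$
and let $B$ be the $r^2\times r\times r$ grid. If $k\ge3$, the body is $B^{(k)}$. If $k=2$, the body is $B$ with each edge subdivided a fixed number of times, enough to make its mean degree at most $(2+c)/2$. In both cases the body is a refinement of $B$, so its resistances are $O(1)$ by Lemma 2(b,c).

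The tail is a layered graph with $D+1$ layers of size $w$, joined to the body by one edge. The resulting diameter is at least $D$. For large $D$, all tail degrees exceed $k$, and the number of added edges is
$$q=Dw^2+1\le2\varepsilon r^4.$$
Thus $N\asymp M\asymp r^4$. Pairs from the first and last thirds of the grid give $\bar L\gtrsim r^2$. Lemma 2(a) gives
$$\bar R\lesssim1+\frac{Dw}{r^4}\cdot\frac D{w^2}\lesssim1.$$
It follows that
$$T\lesssim r^2\asymp D^{5/6}\varepsilon^{-1/6}.\tag{15}$$

#### 1. Noninteger connectivity

The tail raises the mean degree by at most $2q/r^4\le4\varepsilon$. With $\varepsilon=(c-k)/8$, the mean degree is therefore at most $c$. All degrees are at least $k$, so (12) and (15) give $u_c\lesssim D^{5k/(6k-6)}$.

#### 2. Integer connectivity

For $c=k\ge8$, use the graph just built for $c=k-1/2$.

For $3\le k\le7$, take $\varepsilon=D^{-5/(6k-7)}$ and delete one cycle edge from each of $q$ different pieces of $B^{(k)}$. The pieces stay connected, so (15) still holds and reads $T\lesssim\varepsilon^{1-k}$.

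As many edges have been deleted as were added, so $\bar c\le k$. At most $2q$ vertices have degree $k-1$, and all others have degree at least $k$. Hence
$$\phi(p)\le p^k+4\varepsilon p^{k-1}.$$
For $p=\delta\varepsilon$ this gives $T\phi(p)/p\lesssim\delta^{k-1}+\delta^{k-2}$. A small enough constant $\delta$ makes (11) applicable, and
$$u_c\lesssim\varepsilon^{-k}=D^{5k/(6k-7)}.$$
This completes the proof of Theorem 2. $\square$

### C. Planar and regular graphs

Here the graph is a triangulated tube whose circumference is repeatedly halved. Put $\lambda=\ln D$ and $J=\lfloor\frac12\log_2D\rfloor$. Choose a power of two $n_0\asymp D\lambda^{-3/2}$, and set
$$n_j=2^{-j}n_0,\qquad h_0=\lceil D/\sqrt\lambda\rceil,\qquad h_1=\dots=h_J=h=\lceil D/J\rceil.$$
For large $D$ we have $6\le n_j\le h_j$ for all $0\le j\le J$.

Section $j$ of the tube consists of $h_j$ concentric cycles of length $n_j$, with vertices numbered modulo $n_j$. Within a section, vertex $x$ of one cycle is joined to vertices $x$ and $x+1$ of the next. Vertex $x$ of the first cycle of section $j+1$ is joined to vertices $2x,2x+1,2x+2$ of the last cycle of section $j$.

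The resulting graph $Q$ is planar and has degrees between 4 and 7. Its diameter is at least $Jh\ge D$. Section 0 contains a positive fraction of its vertices, so
$$N\asymp M\asymp n_0h_0\asymp h^2,\qquad \bar L\gtrsim h_0.$$

Section $j$ contains a spanning $h_j\times n_j$ grid, and $h_0/n_0\asymp\lambda$. By Lemma 2(b) and the triangle inequality, the resistance from a fixed vertex of section 0 to any vertex of section $j$ is $O\big((j+1)\lambda+h/n_j\big)$. Averaging gives
$$\bar R\lesssim\lambda+\frac1N\sum_{j=1}^Jn_jh\Big(j\lambda+\frac h{n_j}\Big)\lesssim\lambda+\frac{n_0h\lambda}N+\frac{Jh^2}N\lesssim\lambda.$$
Therefore
$$\tau\lesssim D^2/\ln D,\qquad T\lesssim h_0\asymp D/\sqrt{\ln D}.\tag{16}$$

By Lemma 2(c), the $k$-regular graph $Q^{(k)}$ also satisfies (16) and has diameter at least $D$. Now (12) gives the regular case of Theorem 3.

For the planar case, close each end of the tube with a new vertex joined to the whole end cycle. This preserves planarity, the diameter bound and (16). Exactly $2n_0$ vertices now have degree 5, and all others have degree at least 6. Thus
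$$\phi(p)\le p^6+O(p^5/h_0).$$
With $p=\delta h_0^{-1/5}$ we get $T\phi(p)/p\lesssim\delta^5+p^4$. For a small constant $\delta$, (11) gives
$$u_c\lesssim h_0^{6/5}\asymp(D^2/\ln D)^{3/5}.$$
This completes the proof of Theorem 3. $\square$

Together with Lemma 1(b), (16) also shows that the least value of $\tau$ in these two classes has order $D^2/\ln D$.

## IV. Discussion

### A. Compact networks and trees

Equations (5) and (8) give $u_c(G)\ge T-1\ge N/(4D)-1$. An exponentially large threshold is therefore correct whenever the number of vertices grows exponentially with the diameter. This is consistent with the simulations on random graphs in [5]. Theorem 3 shows that the exponential scale fails on elongated graphs even when all degrees are equal.

On a tree, $R_{st}=L_{st}$ and so $T=M$. Two leaves already give $\phi(p)\ge p/M$, and (8) yields $u_c=\infty$. So with uniform endpoints the G-searcher never wins on a tree, although trees supplied the approximation in [5].

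### B. Dependence on the averaging

Some averaging is needed for a threshold that grows with $D$. For $D\ge4$, take an $n$-ary tree of depth $D-1$ with root $s$, and join all its leaves to a new vertex $t$. This graph has diameter $D$.

As $n\to\infty$, the level of the walk converges to a finite chain that descends deterministically to the leaves. From there it either ends or steps back, each with probability $1/2$. Hence $m_{st}\to D+2$. All degrees are at least two, so for $p=1/2$ and large $n$,
$$\mathbb W^G_{st}\le(D+3)(1+u/4).$$
This is less than $\mathbb W^D_{st}=D(1+u/2)$ as soon as $u>12/(D-3)$.

One may also average the ratios $\mathbb W^G_{st}/\mathbb W^D_{st}$ over all pairs $s\ne t$. The threshold remains sublinear, with a different exponent.

**Proposition 4.** *With this averaging, the threshold $\widehat U(D)$ for all simple connected graphs satisfies*
$$D^{3/4}\lesssim\widehat U(D)\lesssim D^{3/4}\ln D.$$

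*Proof.* By (1) and (2), formulas (4) and (8) hold with $T$ replaced by $\widehat T$, the average of $MR_{st}/L_{st}$ over $s\ne t$.

The bounds $R_{st}\ge1/d_s$ and $R_{st}\ge L_{st}^2/M$ imply $MR_{st}/L_{st}\ge\sqrt{M/d_s}$. Jensen's inequality then gives $\widehat T\ge\sqrt{N/2}$. By (7), we also have $\widehat T\ge\tau/D\gtrsim D^{3/2}/\sqrt N$. Multiplying these bounds gives $\widehat T\gtrsim D^{3/4}$, which proves the lower bound.

For the upper bound, take $\Lambda(\kappa,b,w)$ with $\kappa=\lceil\log_2D\rceil$, $b=\lceil D^{3/4}\rceil$ and $w=\lceil D^{1/4}\rceil$. These values satisfy (13). At most $3b$ vertices lie at any given distance from $s$, so the average of $1/L_{st}$ is $O(\ln D/b)$. By (14),
$$\widehat T\lesssim b\ln D+\kappa D/w\lesssim D^{3/4}\ln D.$$
Apply (11) with $p=1/2$. $\square$

## V. Conclusion

For mean route weights between uniform endpoints, prior global search is stable on every simple connected graph of diameter $D$ up to perturbations of order $D^{5/6}(\ln D)^{1/6}$, and no larger order can be guaranteed. Planarity, fixed regular degree and bounded mean degree each raise this order, but it remains polynomial in all the classes of Theorems 2 and 3.

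The leading constants and the logarithmic factor in Proposition 4 remain open. We have also not treated the mean ratio of *realized* route weights, which is the statistic returned by the simulation algorithm of [5].

---

# Supplemental Materials

## S1. Mean First Passage Time across Layers

We prove Lemma 1. Put $q=|I|\ge D/4$.

**Part (a).** For $i\in I$, define
$$x_i=\sqrt{e_i},\qquad X_i=\sum_{j\in I,\ j\le i}x_j,\qquad X=\sum_{j\in I}x_j.$$
By Cauchy–Schwarz, $X^2\le q\sum_{i\in I}e_i$. It therefore suffices to prove
$$\tau\gtrsim\bar c\,q^3/X.\tag{S1}$$
Since the graph is simple, $1\le x_j\le\sqrt{a_ja_{j+1}}\le(a_j+a_{j+1})/2$. Summing over $j<i$ gives $X_i-x_i\le S_i$.

Call $i\in I$ *good* if $x_i\le X_i/2$. At every other index the partial sum more than doubles. If at least $q/2$ indices are not good, then $X\ge2^{q/2-1}$. In that case $\bar cq^3/X\lesssim\bar c\le N\le4\tau$, which is (S1).

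Otherwise at least $q/2$ indices are good, and each satisfies $X_i\le2S_i$. Put $y_i=x_i/\sqrt{X_i}$. The inequality $y_i\le2(\sqrt{X_i}-\sqrt{X_i-x_i})$ telescopes to $\sum_{i\in I}y_i\le2\sqrt X$. By convexity of $y^{-2}$,
$$\sum_{i\text{ good}}\frac{S_i}{e_i}\ge\frac12\sum_{i\text{ good}}y_i^{-2}\ge\frac12\cdot\frac{(q/2)^3}{(2\sqrt X)^2}=\frac{q^3}{64X}.$$
Now (6) gives (S1).

**Part (b).** If $N\ge D^2$, the claim follows from (5). Otherwise put $g_i=\ln(S_{i+1}/S_{i-1})$ for $2\le i\le\ell$. These numbers are positive, and their sum telescopes to at most $2\ln N\le4\ln D$.

At most $q/4$ of them exceed $16\ln D/q$. For large $D$, at least $q/2$ indices $i\in I\setminus\{1\}$ therefore satisfy $g_i\le16\ln D/q\le1/2$. For each of these,
$$\frac{e_i}{S_i}\le K\,\frac{S_{i+1}-S_{i-1}}{S_{i-1}}=K(e^{g_i}-1)\le\frac{32K\ln D}q.$$
Since $\bar c\ge1$, (6) gives $\tau\ge q^2/(128K\ln D)$. $\square$

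## S2. Resistance Estimates

We prove Lemma 2.

**Part (a).** If $j\ge i+2$, send a unit flow from $s$ evenly to layer $i+1$. Continue evenly over all edges between consecutive layers up to layer $j-1$, and then into $t$. The energy is
$$\frac1{a_{i+1}}+\sum_{l=i+1}^{j-2}\frac1{a_la_{l+1}}+\frac1{a_{j-1}},$$
which is within the stated bound.

If $j=i+1$, then $st$ is an edge of a complete bipartite subgraph $K_{a,a'}$ with $a,a'\ge\kappa$. Its resistance there is $(a+a'-1)/(aa')\le2/\kappa$.

If $j=i$ and $s\ne t$, there are $\kappa$ edge-disjoint paths of length two from $s$ to $t$, so $R_{st}\le2/\kappa$.

**Part (b).** The Laplacian of a path on $n$ vertices has eigenvalues $4\sin^2(\pi j/2n)\ge4j^2/n^2$ for $0\le j<n$. Its normalized eigenvectors have squared entries at most $2/n$. The eigenvectors $\psi$ of a grid are products of these, and $R_{st}=\sum(\psi(s)-\psi(t))^2/\lambda_\psi$, summed over the nonzero eigenvalues.

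In dimension $d\in\{2,3\}$ this gives
$$R_{st}\le\frac C{ha^{d-1}}\sum_{(j,\mathbf j)\ne0}\Big(\frac{j^2}{h^2}+\frac{|\mathbf j|^2}{a^2}\Big)^{-1},$$
where $0\le j<h$ and $\mathbf j\in\{0,\dots,a-1\}^{d-1}$.

The terms with $\mathbf j=0$ sum to $O(h^2)$. For fixed $\mathbf j\ne0$, comparison with an integral bounds the sum over $j$ by
$$\frac{a^2}{|\mathbf j|^2}+\frac{\pi ha}{2|\mathbf j|}=O\Big(\frac{ha}{|\mathbf j|}\Big).$$
Finally, $\sum_{\mathbf j\ne0}1/|\mathbf j|$ is $O(\ln a)$ for $d=2$ and $O(a)$ for $d=3$. Both estimates follow.

**Part (c).** Contracting the pieces maps a path in $B'$ to a walk in $B$ that is no longer. This proves the distance bound.

If $s=t$, then $R_{s't'}$ is at most the size of the piece. Otherwise, let $\theta$ be the unit current from $s$ to $t$ in $B$. Send $\theta_e$ along one edge of $B'$ representing $e$, and complete this to a unit flow from $s'$ to $t'$ along a spanning tree of each piece.

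The flow on a tree edge in the piece of $v$ has absolute value at most
$$\mathbf 1_{v\in\{s,t\}}+\sum_{e\ni v}|\theta_e|.$$
Degrees and piece sizes are bounded, so the total energy is $O(1+\sum_e\theta_e^2)=O(1+R_{st})$. Thomson's principle completes the proof. $\square$
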